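\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cond}[theorem]{Condition}

\begin{document}

\title{A One-Table Proof of Compact Linearization for Binary Quadratic Problems with Assignment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2016, Mallach gave two conditions under which Liberti's compact linearization implies the three inequalities of the standard linearization. We prove this theorem by arranging some of the linearization equations in a table and reading off all three inequalities from one row and one column. The proof covers overlapping assignment constraints and fractional solutions, and it needs no intermediate estimate. We also show that the conditions, though stated to be necessary, are not. For non-overlapping constraints, we give the exact converse and a formula for the smallest linearization that meets the conditions.
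\end{abstract}

\section{Introduction}

We consider optimization problems in binary variables $x_i$, $i \in N = \{1,\dots,n\}$, whose quadratic terms are listed in a set $E$ of pairs $(i,j)$ with $i \le j$. A family of nonempty sets $A_k \subseteq N$, $k \in K$, describes the assignment constraints. These sets cover $N$ and may overlap. The problem reads:
\begin{align}
\min\;\; & c^T x + d^T y \nonumber\\
\text{s.t.}\;\; & \textstyle\sum_{a \in A_k} x_a = 1 && \text{for all } k \in K \label{assign}\\
& Cx + Dy \ge b \nonumber\\
& y_{ij} = x_i x_j && \text{for all } (i,j) \in E \label{product}\\
& x_i \in \{0,1\} && \text{for all } i \in N \nonumber
\end{align}
The task is to express~\eqref{product} by linear constraints. The objective and the side constraints $Cx + Dy \ge b$ play no role in this.

\emph{Related Work.}
The standard linearization of Glover and Woolsey~\cite{GW} imposes
\begin{align}
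y_{ij} \le x_i, \qquad y_{ij} \le x_j, \qquad x_i + x_j - y_{ij} \le 1 \label{std}
\end{align}
on a variable $y_{ij} \ge 0$. For binary $x$, this forces $y_{ij} = x_i x_j$. Liberti~\cite{Liberti} proposed to use products of the equations~\eqref{assign} with selected variables instead, and to justify this by deriving~\eqref{std}. His method extends that of Frieze and Yadegar~\cite{FY} and is a sparse form of the technique of Adams and Sherali~\cite{AS}.

Mallach~\cite{M16} found that Liberti's selection rule can fail and replaced it with two conditions. His main result, Theorem~3.3 of~\cite{M16}, says that they imply~\eqref{std}. Its proof treats binary $x$ by a case distinction and a contradiction. The simplest earlier proof known to us is Mallach's later one, \cite[Theorem~4]{M17} and \cite[Theorem~5]{M18}, which also covers fractional $x$. It works in two stages. First, the two upper bounds in~\eqref{std} are established for all linearization variables. Then the bounds $y_{aj} \le x_a$ are summed over $a \in A_k \setminus \{i\}$, and the resulting estimate is substituted into a linearization equation to obtain the third inequality.

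Our proof draws on known ideas. The inequalities~\eqref{std} are the Boole--Fr\'echet bounds for two events~\cite{Frechet}. For two disjoint assignment constraints, it is customary to regard the linearization variables as a joint probability table, as in the local polytope of a graphical model~\cite{WJ}. The closest precursor is an argument for certain equations with right-hand side two, which compares two overlapping partial sums with a total of one. It appears in \cite[Theorem~5]{M17} and, with a reference to work of A.~Fischer, in \cite[Theorem~7]{M18}.

\emph{Contribution.}
We observe that Mallach's conditions always supply a table of total one, provided that each row is allowed to come from a different assignment constraint. This gives a one-stage proof of his theorem in its stronger, fractional form. Two supplements, which the proof does not use, concern the necessity of the conditions and the smallest way to satisfy them.

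\emph{Outline.}
Sect.~\ref{s:lin} recalls the construction. Sect.~\ref{s:proof} contains the conditions, the theorem and its proof, followed by the supplements. Sect.~\ref{s:end} concludes.

\section{The Compact Linearization Equations}\label{s:lin}

Choose a set $B_k \subseteq N$ for every $k \in K$. Multiplying the $k$-th equation in~\eqref{assign} by $x_j$, and writing $y_{aj}$ for $x_a x_j$, gives
\begin{align}
L(k,j): \quad \sum_{a \in A_k} y_{aj} = x_j && \text{for all } k \in K,\ j \in B_k. \label{lin}
\end{align}
Throughout, $y_{ij}$ and $y_{ji}$ are two names for the same variable. Let $F$ be the set of pairs $(i,j)$, $i \le j$, whose variable occurs in~\eqref{lin}. We call $L(k,j)$ an \emph{equation for~$x_j$}. It contains $y_{ij}$ exactly when $i \in A_k$.

A \emph{solution} is a pair $(x,y) \in \mathbb{R}^N \times \mathbb{R}^F$ that satisfies~\eqref{assign}, \eqref{lin} and $y \ge 0$. Every binary $x$ satisfying~\eqref{assign} extends to a solution by $y_{ij} = x_i x_j$. The linearization is \emph{consistent} if no binary $x$ has any other extension. A consistent linearization with $E \subseteq F$ can therefore replace~\eqref{product}.

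\section{Correctness of the Compact Linearization}\label{s:proof}

Mallach's conditions~\cite{M16} are the following.

\begin{cond}\label{c1}
Every $(i,j) \in F$ belongs to $A_k \times B_k$ for some $k \in K$.
\end{cond}

\begin{cond}\label{c2}
Every $(i,j) \in F$ belongs to $B_l \times A_l$ for some $l \in K$.
\end{cond}

In words, each variable $y_{ij}$ occurs in an equation for $x_j$ and in an equation for~$x_i$.

\begin{theorem}[Mallach]\label{main}
Under Conditions~\ref{c1} and~\ref{c2}, every solution satisfies~\eqref{std} for all $(i,j) \in F$. In particular, the linearization is consistent.
\end{theorem}

\begin{proof}
Take an equation $\sum_{a \in A_k} y_{aj} = x_j$ with $i \in A_k$. For each $a \in A_k$, take an equation for $x_a$ that contains $y_{aj}$, and write its summands in row $a$ of a table, with $y_{aj}$ first.

Row $i$ sums to $x_i$, the first column to $x_j$, and the whole table to $\sum_{a \in A_k} x_a = 1$. This row and this column meet in one cell, holding $y_{ij}$, so their union sums to $x_i + x_j - y_{ij}$. As all entries are nonnegative, $y_{ij} \le x_i$, $y_{ij} \le x_j$ and $x_i + x_j - y_{ij} \le 1$.
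\end{proof}

For $A_k = \{a,i,a'\}$, the table may look as follows, with stars for the other summands:
\[
\begin{array}{cccc|c}
y_{aj} & * & * & & x_a\\
\boxed{y_{ij}} & * & * & * & x_i\\
y_{a'j} & * & & & x_{a'}\\ \hline
x_j & & & & 1
\end{array}
\]
The rows may differ in length, since only the first column has to be aligned. All sums run over cells, so it does no harm if a variable fills several cells or if $i = j$.

Compared with~\cite{M16}, the proof dispenses with integrality, the case distinction and the contradiction. Compared with~\cite{M17,M18}, it dispenses with proving bounds for other pairs first, summing them and substituting the result. All three inequalities now hold for the same reason: a part of the table weighs no more than a part containing it.

The proof in~\cite{M17,M18} is already short and rests on the same constraints, so the saving lies in the argument and not in the underlying linear combination. In general, there is no other combination to find. Let $N$ consist of two disjoint sets $A_1 \ni i$ and $A_2 \ni j$, with $B_1 = A_2$ and $B_2 = A_1$. Any linear derivation of the third inequality from the equations and $y \ge 0$ yields an identity
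\[
1 - x_i - x_j + y_{ij} = \sum_{p \in A_1,\, q \in A_2} \lambda_{pq}\, y_{pq}
\]
on the set of solutions. Evaluating it at the binary solutions shows that $\lambda_{pq}$ is $1$ if $p \ne i$ and $q \ne j$, and $0$ otherwise. The right-hand side is thus the sum of the cells outside our row and column.

\medskip
The conditions are also said to be necessary in~\cite{M16} and in \cite[Theorems~4 and~5]{M18}. This is not part of Theorem~3.3 of~\cite{M16}, and as a statement about solutions it is false. Let $A_1 = \{1,2\}$, $A_2 = B_1 = \{3,4\}$ and $B_2 = \{1\}$. Then~\eqref{lin} consists of
\[
y_{13} + y_{23} = x_3, \qquad y_{14} + y_{24} = x_4, \qquad y_{13} + y_{14} = x_1,
\]
and Condition~\ref{c2} fails for $(2,3)$. Nevertheless, $y_{23} + y_{24} = x_3 + x_4 - x_1 = x_2$ by~\eqref{assign}. The solutions are therefore the same as for $B_2 = \{1,2\}$, where Theorem~\ref{main} applies.

This is the familiar redundant equation of a transportation problem. For pairwise disjoint sets $A_k$, it is essentially the only exception. For $k,l \in K$, possibly equal, let the \emph{block} $\{k,l\}$ consist of the potential equations $L(k,j)$, $j \in A_l$, and $L(l,i)$, $i \in A_k$. By disjointness, each equation lies in exactly one block, and different blocks share no $y$-variable.

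\begin{theorem}\label{converse}
Let the sets $A_k$ be pairwise disjoint, each with at least two elements. The linearization is consistent if and only if, of each block $\{k,l\}$, it uses no equation, all equations, or, when $k \ne l$, all but one.
\end{theorem}

\begin{proof}
For $k \ne l$, the equations $L(k,j)$, $j \in A_l$, add up to $\sum_{i \in A_k, j \in A_l} y_{ij} = 1$ by~\eqref{assign}, and so do the equations $L(l,i)$, $i \in A_k$. A single missing equation is therefore implied, and adding it creates no new variable. Once every block in use is complete, both conditions hold and Theorem~\ref{main} gives consistency.

Conversely, suppose that a block $\{k,l\}$ has none of the listed forms. The equations used from it are those for the variables indexed by $S = A_k \cap B_l$ and $T = A_l \cap B_k$. By symmetry, we may assume that there is some $p \in S$.
\begin{itemize}
\item If $k = l$, take $p' \in A_k \setminus S$ and set $x_p = y_{pp'} = 1$.
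\item If $k \ne l$ and $A_l \setminus T$ has two elements $q \ne q'$, set $x_p = x_q = y_{pq'} = 1$.
\item Otherwise, $k \ne l$ and there is some $q \in T$. If $|A_k \setminus S| \ge 2$, use the previous case with $k$ and $l$ exchanged. If not, then $A_k \setminus S = \{p'\}$ and $A_l \setminus T = \{q'\}$, since at least two equations are missing. Set $x_p = x_q = y_{pq'} = y_{p'q} = 1$.
\end{itemize}
Set the remaining $y$-variables of the block to zero, complete $x$ to a binary vector satisfying~\eqref{assign}, and put $y_{ij} = x_i x_j$ in all other blocks. In each case, we obtain a solution in which some $y$-variable equals $1$ although one of its factors is $0$.
\end{proof}

For disjoint sets $A_k$, the smallest sets $B_k$ that meet the two conditions are found in~\cite{M16} by a totally unimodular linear program or by an iterative algorithm. They can also be written down directly. Write $k \sim l$ if some pair of $E$ lies in $A_k \times A_l$ or in $A_l \times A_k$.

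\begin{theorem}\label{formula}
Let the sets $A_k$ be pairwise disjoint. The sets $B_k^* = \bigcup_{l \sim k} A_l$ satisfy $E \subseteq F$ and Conditions~\ref{c1} and~\ref{c2}. Every choice with these properties has $B_k \supseteq B_k^*$ for all $k \in K$.
\end{theorem}

\begin{proof}
The sets $B_k^*$ produce exactly the complete blocks $\{k,l\}$ with $k \sim l$, which gives the first claim. For the second, let $y_{ij}$ belong to a pair of $E$, with $i \in A_k$ and $j \in A_l$. Only $A_l$ contains $j$, so the conditions force $i \in B_l$. Hence $y_{ai}$ exists for every $a \in A_l$. Only $A_k$ contains $i$, so the conditions force $a \in B_k$. Thus $A_l \subseteq B_k$.
\end{proof}

Among the choices with $E \subseteq F$ that meet the conditions, the sets $B_k^*$ thus minimize the numbers of equations and of variables simultaneously. Their blocks with $k \ne l$ are the usual marginalization equations of the local polytope~\cite{WJ}.

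\section{Conclusion and Final Remarks}\label{s:end}

Mallach's conditions place each $y_{ij}$ at the crossing of a row of sum $x_i$ and a column of sum $x_j$ in a nonnegative table of total one. This alone proves that the compact linearization is correct and that its relaxation is at least as strong as the standard one. For disjoint assignment constraints with at least two variables each, the conditions are necessary up to one redundant equation per pair of constraints. We do not give a corresponding converse for overlapping constraints.

\end{document}
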